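# Uniform Convergence of Time-Dynamic Density and Mode Estimates: A Proof by Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the almost sure uniform convergence rates of Hall, Müller and Wu for kernel estimates of a density that changes with time, of its gradient and of its mode. As in their work, the observations are independent, their number at each time has finite moments of all orders, the density is smooth, the spatial kernel is compactly supported with Hölder-continuous gradient, and the mode is unique and nondegenerate. We restore a factor missing from the normalization of their estimator and make explicit a regularity condition on the temporal kernel, for which bounded variation suffices. All stochastic errors are controlled by integrating one exponential moment. No conditioning, grid, entropy bound or quoted concentration inequality is needed. The rates hold over the whole of space, without tail conditions, and over any compact set of positive times.

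*Key words and phrases:* Boundary kernel, Exponential moment, Kernel density estimation, Modal evolution, Salem–Zygmund method, Uniform convergence.

## 1 Introduction

Uniform convergence of kernel estimates is usually established in one of two ways. The first covers the domain by a grid, applies an exponential inequality at each grid point, and interpolates (see, for example, Hansen 2008; Kristensen 2009; Vogt 2012). The second regards the estimate as an empirical process over a Vapnik–Chervonenkis type class and invokes Talagrand's inequality (Giné and Guillou 2002; Einmahl and Mason 2005). Portier (2026) recently gave an elementary version of the second approach, based on symmetrization and shatter coefficients. It concerns identically distributed data, and its application is to univariate, piecewise monotone kernels.

Hall, Müller and Wu (2005), henceforth HMW, considered data that arrive in batches of random size from a slowly changing distribution. They obtained uniform rates for a kernel estimate of the current density and for its mode. Their proof, which is the closest earlier work, is an outline along the first route, written for equal spatial and temporal bandwidths. It conditions on the batch sizes, applies Bennett's inequality, and passes from a grid to a compact set by Hölder continuity. To complete it, one must also bound the random conditional mean uniformly, accommodate the jumps of a boundary kernel, and show that the estimated mode, a maximizer over all of $\mathbb R^p$, stays in a compact set.

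We replace this scheme by a single observation. If $S$ is the suitably scaled random error, then
$$\int\{\cosh S(x)-1\}\,dx$$
has an expectation that is polynomial in $n$. A large value of $S$ persists on a ball of polynomially small radius, so no value can exceed a multiple of $\log n$. Each batch is treated as one summand, which removes the conditioning. The integral extends over the whole space, which removes both the grid and the restriction to compact sets, and thereby localizes the mode. Persistence is needed only up to an additive constant, so jumps of the kernel do no harm.

Bounding a supremum by integrating an exponential moment is an idea of Salem and Zygmund (1954), who used it for random trigonometric polynomials; see also Kahane (1985, Chapter 6). Our pointwise moment bound is the customary first step towards Bernstein's inequality. The bias calculation and the passage from density to mode use standard reasoning (Parzen 1962; van der Vaart 1998, Chapter 5). What we add is a form of the Salem–Zygmund argument that allows an unbounded domain and discontinuous summands, and its use in this problem.

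Section 2 describes the model and the result for the density, and section 3 treats the gradient and the mode. Section 4 examines how much regularity the temporal kernel must have. Complete proofs are given in the appendix.

## 2 Time-Dynamic Density Estimation

At time $t_i=i/n$, $1\le i\le n$, one observes $X_{i1},\dots,X_{iM_i}\in\mathbb R^p$. The assumptions are as follows.

**(A1)** The counts $M_1,M_2,\dots$ are independent and identically distributed, with mean $m>0$ and all moments finite. For each $n$, the $X_{ij}$ are mutually independent and independent of the counts, and $X_{ij}$ has density $f(\cdot,t_i)$.

**(A2)** Each $f(\cdot,t)$ is a probability density, and $f$ has two bounded derivatives on $\mathbb R^p\times(0,1]$.

**(A3)** The spatial kernel $K_{\rm S}$ is spherically symmetric and compactly supported, integrates to 1, and has a Hölder-continuous gradient.

**(A4)** The temporal kernel $K_{\rm T}$ vanishes outside an interval $[0,a]$, has bounded variation, and satisfies $\int K_{\rm T}(v)\,dv=1$ and $\int vK_{\rm T}(v)\,dv=0$.

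**(A5)** The bandwidths satisfy $h\to0$, $\lambda\to0$ and $n^{1-\epsilon}h^p\lambda\to\infty$ for some $\epsilon>0$.

With $N(t)=\sum_{t_i\le t}M_i$, the estimate is
$$\hat f(z,t)=\frac{t}{N(t)h^p\lambda}\sum_{i=1}^nK_{\rm T}\Big(\frac{t-t_i}{\lambda}\Big)\sum_{j=1}^{M_i}K_{\rm S}\Big(\frac{z-X_{ij}}{h}\Big),\tag{1}$$
interpreted as zero when $N(t)=0$. Throughout, $\mathcal I$ is a compact subset of $(0,1]$, and
$$r=(nh^p\lambda)^{-1/2}(\log n)^{1/2}.$$

**Theorem 1.** *Under (A1)–(A5), with probability 1,*
$$\sup_{z\in\mathbb R^p,\ t\in\mathcal I}|\hat f(z,t)-f(z,t)|=O(r+h^2+\lambda^2).\tag{2}$$

This is Theorem 1 of HMW, with $\mathbb R^p$ in place of a compact set and with two necessary amendments.

First, their estimator lacks the factor $t$ in (1). By (2) it therefore converges to $f(z,t)/t$ rather than to $f(z,t)$. The factor has no effect at $t=1$, and never affects the location of the mode.

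Second, they state only support and moment conditions for $K_{\rm T}$, and these cannot suffice. Resetting $K_{\rm T}$ to zero at the countably many points $(1-i/n)/\lambda(n)$ changes no moment, yet makes $\hat f(\cdot,1)$ vanish for every $n$. Bounded variation covers all piecewise polynomial boundary kernels, including their example $K_{\rm T}(v)=4-6v$ on $[0,1]$. Hölder-continuous kernels are treated in section 4.

## 3 Time-Dynamic Mode Estimation

The function $\hat f(\cdot,t)$ is continuously differentiable with compact support, and so attains its maximum. Let $\hat\theta_t$ be any maximizer. Gradients and Hessians are taken with respect to $z$.

**Theorem 2.** *Assume (A1)–(A5) and that $f$ has three bounded derivatives. Put $\delta=r/h+h^2+\lambda^2$. Then, with probability 1,*
$$\sup_{z\in\mathbb R^p,\ t\in\mathcal I}|\nabla\hat f(z,t)-\nabla f(z,t)|=O(\delta).\tag{3}$$
*Suppose also that for each $t\in\mathcal I$ the density $f(\cdot,t)$ has a unique maximizer $\theta_t$, at which its Hessian is nonsingular. Then, with probability 1,*
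$$\sup_{t\in\mathcal I}|\hat\theta_t-\theta_t|=O(\delta).\tag{4}$$

The statement of Theorem 2 in HMW does not mention $\lambda$, but their proof takes $\lambda=h$. In that case
$$\delta\asymp(nh^{p+3})^{-1/2}(\log n)^{1/2}+h^2,$$
which is their rate for the gradient. If moreover $h$ is a constant multiple of $(n^{-1}\log n)^{1/(p+7)}$, then (4) becomes their rate for the mode,
$$\sup_{t\in\mathcal I}|\hat\theta_t-\theta_t|=O\{(n^{-1}\log n)^{2/(p+7)}\}.$$
We need nonsingularity only at the modes themselves, whereas HMW assume it uniformly in a neighborhood of them.

## 4 Regularity of the Temporal Kernel

The same proof applies to Hölder-continuous temporal kernels, for exactly those exponents at which Theorem 1 is true in general. The next result is not used in proving the two theorems.

**Proposition 1.** *In (A4), replace bounded variation by Hölder continuity on $[0,a]$ with exponent $\beta\in(0,1]$. If $\beta\ge2/(p+4)$, Theorems 1 and 2 remain valid. For each $\beta<2/(p+4)$, there is an example in which (2) fails.*

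## Appendix: Proofs

We begin with the lemma on which all the stochastic bounds rest.

**Lemma 1.** *For each $n$, let $Y_1,\dots,Y_n$ be independent, jointly measurable random functions on $\mathbb R^d$. Put $S=\sum_i(Y_i-EY_i)$ and $V=\sum_iEY_i^2$. Suppose that for some constant $A$, all large $n$ and all realizations,*

*(a) $|Y_i(x)|\le1$ for all $i$ and $x$;*

*(b) $\sup V\le A\log n$ and $\int V\le n^A$;*

*(c) $\sum_i|Y_i(x)-Y_i(y)|\le A$ whenever $|x-y|\le n^{-A}$.*

*Then $\sup_x|S(x)|=O(\log n)$ with probability 1.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\pm Y_i}\le\exp(\pm EY_i+EY_i^2)$ at each point. By independence $Ee^{\pm S}\le e^V$, and so
$$E(\cosh S-1)\le e^V-1\le Ve^V\le n^AV.$$
Thus the nonnegative variable $J_n=\int(\cosh S-1)$ has mean at most $n^{2A}$. By Markov's inequality and the Borel–Cantelli lemma, with probability 1, $J_n\le n^{2A+2}$ for all large $n$.

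By (c), $|S|\ge|S(x)|-2A$ on the ball of radius $n^{-A}$ about any point $x$. Let $\omega$ be the volume of the unit ball. For every $x$ with $|S(x)|\ge2A$ we obtain
$$\omega\,n^{-Ad}\{\cosh(|S(x)|-2A)-1\}\le J_n\le n^{2A+2}.$$
Solving for $|S(x)|$ gives a bound of order $\log n$ that does not depend on $x$. ∎

### Proof of (2) and (3)

The two bounds are proved together. Let $D$ be the identity, with $\nu=0$, or a first partial derivative in the spatial variable, with $\nu=1$. Put $G=DK_{\rm S}$ and $g=Df$. Then $G$ is bounded, compactly supported and Hölder continuous with some exponent $\alpha\in(0,1]$, and $g$ has two bounded derivatives.

The function $g$ is also bounded. For $\nu=0$, this is because a density with Lipschitz constant $L$ that equals $c$ at some point is at least $c/2$ on the ball of radius $c/(2L)$ about that point. The same fact shows that each $f(\cdot,t)$ tends to zero at infinity.

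Below, $n$ is large and $C$ denotes constants that do not depend on $n$, $i$, $z$ or $t$. By (A5), $h$ and $\lambda$ lie in $[1/n,1]$, and $b=n^{\epsilon/3}$ satisfies $rb\to0$. Since
$$P\big(\max_{i\le n}M_i>b\big)\le n^{-2}EM_1^{9/\epsilon},$$
replacing each $M_i$ by $\min(M_i,\lfloor b\rfloor)$ alters $\hat f$ for only finitely many $n$, with probability 1. We may therefore assume that $M_i\le b$, that $EM_i^2\le C$, and that the common mean $m_n$ of the counts tends to $m$.

Write
$$w_i(t)=K_{\rm T}\Big(\frac{t-t_i}{\lambda}\Big),\qquad U_i(z)=\sum_{j=1}^{M_i}G\Big(\frac{z-X_{ij}}{h}\Big),$$
so that
$$D\hat f(z,t)=\frac{m_nnt}{N(t)}\cdot\frac{\sum_iw_i(t)U_i(z)}{m_nnh^{p+\nu}\lambda}.\tag{5}$$
The weights are bounded, and for each real $t$ at most $Cn\lambda$ of them are nonzero.

*The random error.* We apply Lemma 1 on $\mathbb R^{p+1}$ to $Y_i(z,t)=r\,w_i(t)U_i(z)$. Condition (a) holds because $|Y_i|\le Crb\to0$.

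For (b), the Cauchy–Schwarz inequality gives
$$EU_i(z)^2\le E(M_i^2)\,h^p\int G(u)^2f(z-hu,t_i)\,du.$$
The supremum and the integral over $z$ of the right side are both at most $Ch^p$. The supremum and the integral over $t$ of $\sum_iw_i(t)^2$ are both at most $Cn\lambda$. Hence $\sup V$ and $\int V$ are at most $Cr^2nh^p\lambda=C\log n$.

For (c), let $|t-t'|\le1/n$. The $n$ intervals with endpoints $(t-t_i)/\lambda$ and $(t'-t_i)/\lambda$ have disjoint interiors, so bounded variation yields
$$\sum_i|w_i(t)-w_i(t')|\le C.\tag{6}$$
If also $|z-z'|\le n^{-1-1/\alpha}$, then $|U_i(z)-U_i(z')|\le Cb(|z-z'|/h)^\alpha\le Cb/n$. Together with $|U_i|\le Cb$, these bounds give $\sum_i|Y_i(z,t)-Y_i(z',t')|\le Crb$, which proves (c).

The lemma now shows that, with probability 1,
$$\sup_{z,t}\Big|\sum_iw_i(t)\{U_i(z)-EU_i(z)\}\Big|=O(r^{-1}\log n)=O(r\,nh^p\lambda).\tag{7}$$

*The normalization.* We apply Lemma 1 on $\mathbb R$ to $Y_i(t)=(n^{-1}\log n)^{1/2}M_i\,1\{0\le t-t_i\le1\}$. Here $|Y_i|\le rb$, both $\sup V$ and $\int V$ are at most $C\log n$, and (c) follows from (6) with the kernel $1_{[0,1]}$ and $\lambda=1$. Hence, with probability 1, $N(t)=m_n\lfloor nt\rfloor+O\{(n\log n)^{1/2}\}$ uniformly on $(0,1]$. It follows that
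$$m_nnt/N(t)=1+O(r)\quad\text{uniformly on }\mathcal I.\tag{8}$$

*The mean.* We change variables, integrate by parts if $\nu=1$, and use Taylor's formula with $\int uK_{\rm S}(u)\,du=0$. This gives
$$EU_i(z)=m_nh^{p+\nu}\int K_{\rm S}(u)\,g(z-hu,t_i)\,du=m_nh^{p+\nu}\{g(z,t_i)+O(h^2)\}.\tag{9}$$

Let $t\in\mathcal I$, with $n$ so large that $a\lambda<\inf\mathcal I$. Define $\phi(v)=K_{\rm T}(v)g(z,t-\lambda v)$ on $[0,a]$, and $\phi=0$ elsewhere. The total variation of $\phi$ is at most $C$. Moreover, $(n\lambda)^{-1}\sum_iw_i(t)g(z,t_i)$ is a Riemann sum for $\int\phi$ with mesh $1/(n\lambda)$, and no term is missing because $[t-a\lambda,t]\subset(0,1]$. Therefore
$$\frac1{n\lambda}\sum_iw_i(t)g(z,t_i)=\int\phi+O\Big(\frac1{n\lambda}\Big)=g(z,t)+O(\lambda^2+r).\tag{10}$$
The last step uses Taylor's formula, the moment conditions in (A4), and $1/(n\lambda)\le r$.

Substituting (7)–(10) into (5), we find that with probability 1, uniformly on $\mathbb R^p\times\mathcal I$,
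$$D\hat f=\{1+O(r)\}\{g+O(rh^{-\nu}+h^2+\lambda^2)\}.$$
Since $g$ is bounded and $r\to0$, this is (2) when $\nu=0$ and (3) when $\nu=1$. ∎

### Proof of (4)

Fix a realization for which (2) and (3) hold, and suppose that (4) fails. Then along a subsequence there are times $s_n\to s\in\mathcal I$ such that $u_n=\hat\theta_{s_n}-\theta_{s_n}$ satisfies $|u_n|/\delta\to\infty$.

By (A2) and (2), both $f(\cdot,s_n)$ and $\hat f(\cdot,s_n)$ converge to $f(\cdot,s)$ uniformly on $\mathbb R^p$. The limit is continuous, vanishes at infinity and has the unique maximizer $\theta_s$. Its supremum outside any neighborhood of $\theta_s$ is thus smaller than its maximum, so both $\theta_{s_n}$ and $\hat\theta_{s_n}$ tend to $\theta_s$.

The Hessian of $f$ is continuous in $(z,t)$. At $(\theta_s,s)$ it is negative definite, being nonsingular at a maximum. So for some $c>0$ and all large $n$, the eigenvalues of the Hessian of $f(\cdot,s_n)$ are at most $-c$ on the segment from $\theta_{s_n}$ to $\hat\theta_{s_n}$. Since $\nabla f(\theta_{s_n},s_n)=0=\nabla\hat f(\hat\theta_{s_n},s_n)$,
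$$c|u_n|^2\le u_n^{\top}\{\nabla f(\theta_{s_n},s_n)-\nabla f(\hat\theta_{s_n},s_n)\}=u_n^{\top}(\nabla\hat f-\nabla f)(\hat\theta_{s_n},s_n).$$
By (3), $|u_n|=O(\delta)$, a contradiction. ∎

### Proof of Proposition 1

Apart from boundedness of $K_{\rm T}$, bounded variation was used only in (6) and (10).

For any $\beta>0$, (6) holds when $|t-t'|\le n^{-1-1/\beta}$. Indeed, at most four of the intervals contain $0$ or $a$, and each of the others contributes at most $C/n$. This is enough for condition (c), so (7) remains valid.

In (10), the error of the Riemann sum becomes $O\{(n\lambda)^{-\beta}\}$. If $\beta\ge2/(p+4)$, this is absorbed by the other terms, because
$$(n\lambda)^{-2/(p+4)}=\{(nh^p\lambda)^{-1/2}\}^{4/(p+4)}(h^2)^{p/(p+4)}\le r+h^2.$$

Now let $\beta<2/(p+4)$, and on $[0,1]$ take
$$K_{\rm T}(v)=4-6v+\sum_{l\ge1}2^{-l\beta}\cos(2^{l+1}\pi v).$$
The series is a Weierstrass function. It is Hölder continuous with exponent $\beta$, as one sees by splitting it where $2^l|v-v'|$ passes 1. It is orthogonal to $1$ and $v$, so the moment conditions hold.

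Let $M_i=1$, let $f(\cdot,t)$ be the standard normal density for all $t$, and take $\lambda=n^{-1/2}$ and $h=n^{-1/(2p+8)}$. For $n=4^k$ we have $r+h^2+\lambda^2=O(k^{1/2}2^{-2k/(p+4)})$, whereas
$$\frac1{n\lambda}\sum_iw_i(1)=2^{-k}\sum_{j=0}^{2^k}K_{\rm T}(j2^{-k})=1+\sum_{l\ge k}2^{-l\beta}+O(2^{-k}).$$
By (5), (7) and (9), $\hat f(0,1)-f(0,1)$ is of exact order $2^{-k\beta}$ with probability 1. Hence (2) fails for $\mathcal I=\{1\}$. ∎
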